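\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\NP}{$\mathcal{NP}$}
\newcommand{\net}{\operatorname{net}}
\newcommand{\hX}{\hat{X}}

\title{Cluster-based reductions for prize-collecting Steiner tree problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduction tests based on bottleneck distances are a central tool for the exact solution of the prize-collecting Steiner tree problem (PCSTP). The distances proposed by Uchoa and by Rehfeldt and Koch are \NP-hard to compute, so the tests are applied only heuristically. This article introduces a distance that is computed exactly, for all pairs of vertices, in $O(n^3)$ time. The resulting edge test strictly dominates that of Uchoa. Moreover, the same computation finds every edge deletion and every vertex implication that is certified by a walk paying for each traversal of an edge. The definition of Rehfeldt and Koch charges a repeated edge only once. For this convention we give a hierarchy of tests. Level $k$ takes $O(n^{k+6})$ time and covers all walks with at most $k$ branching vertices, and the top level strictly dominates the test of Rehfeldt and Koch. Under the exponential time hypothesis, an exponent linear in $k$ cannot be avoided by any correct test.
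\end{abstract}

\section{Introduction}

The prize-collecting Steiner tree problem (PCSTP) is the variant of the Steiner tree problem in graphs (SPG) in which a vertex may be left unconnected at a price. An instance consists of an undirected graph $G=(V,E)$, costs $c:E\to\mathbb{Q}_{>0}$, and prizes $p:V\to\mathbb{Q}_{\ge0}$. The task is to find a tree $S\subseteq G$ with the least possible value of
\begin{equation}
C(S):=\sum_{e\in E(S)}c(e)+\sum_{v\in V\setminus V(S)}p(v).
\end{equation}

Exact solvers for this \NP-hard problem~\cite{Leitner,Ljubic,RK18,RK22} rely on reduction tests, which shrink an instance without changing its optimum. For the SPG, one of the most effective tests deletes each edge that costs more than the bottleneck Steiner distance of its ends~\cite{DV}. Uchoa~\cite{Uchoa} carried this distance over to the PCSTP and showed that computing it becomes \NP-hard. Rehfeldt and Koch~\cite{RK18,RK22} strengthened his test by passing from paths to walks. They also used a one-sided version of their \emph{prize-constrained distance} to show that one vertex forces another into an optimal solution. Both versions are again \NP-hard, and are bounded heuristically by modifications of Dijkstra's algorithm. We know of no stronger distance-based tests for the general PCSTP, and of no polynomial test that is guaranteed to find even the deletions of~\cite{Uchoa}. The later implied bottleneck distance~\cite{RK23} concerns the SPG and rests on an additional exchange argument; it is not considered here.

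This article starts from the observation that a hard distance need not be computed. It is enough to compute a \emph{smaller} one for which the test is still correct. Theorem~\ref{thm:main} provides such a \emph{cluster distance} in $O(n^3)$ time for all pairs of vertices. It never exceeds the distance of Uchoa, nor the prize-constrained length of any walk whose edges are charged at each traversal. This is the way in which the Dijkstra-type procedures of~\cite{RK18} charge them. The same run yields all the corresponding vertex implications. The cluster distance can be smaller than the prize-constrained distance by a factor of $\Omega(n)$.

The formal definition in~\cite{RK18} is more generous, since it charges a repeated edge only once. Theorem~\ref{thm:hier} treats this convention. It gives, for each $k$, a distance that is computable in $O(n^{k+6})$ time and accounts for all walks with at most $k$ branching vertices. For large $k$ one obtains a strict strengthening of~\cite[Proposition~1]{RK18} as stated there. Proposition~\ref{prop:hard} shows that the growth of the running time is inherent: unless $\mathcal{P}=\mathcal{NP}$, no correct polynomial test covers all walks under this convention.

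Our main tool comes from approximation algorithms. Chaudhuri et al.~\cite{CGRT}, building on Goemans and Williamson~\cite{GW}, showed that one can efficiently find a tree that is as good as the best prize-collecting path. Dezfuli et al.~\cite{DFPS} gave a combinatorial algorithm with such a guarantee for collections of rooted walks, a guarantee that also follows from arborescence packing~\cite{BFJ}. The three operations of Algorithm~\ref{alg} are an undirected, root-free and synchronized version of theirs, and its labels are used like the 2-hop labels of~\cite{CHKZ}. These works construct a single tree. A reduction test, in contrast, has to improve \emph{every} solution that contains a given edge, however that solution meets the walk. The new ingredients are the distances themselves and the arguments that handle all solutions at once.

\subsection{Preliminaries and notation}

We assume that $G$ is connected and write $n:=|V|$ and $m:=|E|$. The set of \emph{potential terminals} is $T_p:=\{v\in V\mid p(v)>0\}$, and we assume $s:=|T_p|\ge1$. The shortest-path distance is denoted by $d$. For a function $x$ and a finite multiset $F$, we write $x(F)$ for the sum of $x$ over $F$. We use $C(S)$ for arbitrary subgraphs $S$. If $S$ is connected, then $C(S)$ is at least the optimal value. Running times count arithmetic operations; all numbers that occur have polynomial size.

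Let $W=(v_0,\dots,v_r)$ be a walk with vertex set $V(W)$ and edge set $E(W)$. Walks, subwalks and prefixes always have at least one edge. The two ways of charging $W$ are
\begin{align}
c_{pc}(W)&:=c(E(W))-p(V(W)\setminus\{v_0,v_r\}),\\
c_{tr}(W)&:=\sum_{i=1}^r c(\{v_{i-1},v_i\})-p(V(W)\setminus\{v_0,v_r\}).
\end{align}
They agree if $W$ repeats no edge. For $*\in\{pc,tr\}$, let $l_*(W)$ be the maximum of $c_*$ over the subwalks of $W$, and let $l^-_*(W)$ be its maximum over the prefixes of $W$.

For $u\ne v$, a $(u,v)$-walk is \emph{prize-constrained} if it repeats no vertex of $T_p\cup\{u,v\}$. The distances $d_{pc}(u,v)$ and $d^-_{pc}(u,v)$ of~\cite{RK18} are the minima of $l_{pc}$ and $l^-_{pc}$ over these walks. (In~\cite{RK18} only subwalks with ends in $T_p\cup\{u,v\}$ are considered. This gives the same values, because prolonging a subwalk beyond an end of prize zero cannot lower its cost.) Propositions~1 and~5 of~\cite{RK18} state:
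\begin{itemize}
\item If $c(\{u,v\})>d_{pc}(u,v)$, then no optimal solution contains the edge $\{u,v\}$.
\item If $p(t)>d^-_{pc}(t,v)$, then each optimal solution that contains $v$ contains $t$.
\end{itemize}
We define $d_{tr}(u,v)$ and $d^-_{tr}(u,v)$ as the minima of $l_{tr}$ and $l^-_{tr}$ over \emph{all} $(u,v)$-walks. The minima exist because these lengths are positive integer multiples of a fixed rational. The distance of Uchoa is the minimum of $l_{pc}=l_{tr}$ over paths, so it is at least $d_{tr}$. If all prizes are positive, it coincides with $d_{pc}$.

\section{Reductions in cubic time}

This section introduces the cluster distance. We then prove that it gives a correct test, and compare it with walks.

\subsection{Merging and eliminating clusters}

The algorithm maintains a time $\tau$ and a family $\A$ of disjoint subsets of $T_p$, the \emph{active clusters}. Each cluster $K$ has a \emph{worth} $w(K)$ and, for each $v\in V$, a \emph{label} $f(v,K)$. Any two distinct active clusters have a symmetric distance $D(K,L)$. Ties are broken by a fixed rule that ignores the labels.

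\begin{algo}[Clustering]\label{alg}~

\noindent\textbf{Input:} PCSTP $(V,E,c,p)$

\noindent\textbf{Output:} family $\K$ of clusters, with worths $w$ and labels $f$
\begin{enumerate}
\item Set $\tau:=0$ and $\A:=\{\{t\}\mid t\in T_p\}$. Set $w(\{t\}):=p(t)$, $D(\{t\},\{t'\}):=d(t,t')$, and $f(v,\{t\}):=d(v,t)$.
\item While $\A\ne\emptyset$:
\begin{enumerate}
\item \emph{Advance.} Set $\tau$ to the minimum of all values $w(K)$ and $D(K,L)$ of active clusters.
\item \emph{Eliminate.} If some $Z\in\A$ has $w(Z)=\tau$, remove one such $Z$ from $\A$. For all $v\in V$, $K\in\A$, and $L\in\A\setminus\{K\}$ set
\begin{align*}
D(K,L)&:=\min\{D(K,L),\ D(K,Z)+D(Z,L)-\tau\},\\
f(v,K)&:=\min\{f(v,K),\ \max\{f(v,Z),\tau\}+D(Z,K)-\tau\}.
\end{align*}
\item \emph{Merge.} Otherwise choose $K,L\in\A$ with $D(K,L)=\tau$ and replace them by $J:=K\cup L$. For all $v\in V$ and $L'\in\A\setminus\{J\}$ set
\begin{align*}
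w(J)&:=w(K)+w(L)-\tau,\\
D(J,L')&:=\min\{D(K,L'),D(L,L')\},\\
f(v,J)&:=\max\{\tau,\min\{f(v,K),f(v,L)\}\}.
\end{align*}
\end{enumerate}
\item \textbf{Return} the family $\K$ of all clusters that were ever active, each with its worth and its last labels.
\end{enumerate}
\end{algo}

Let $\mu(x,y,w):=\max\{x,\,y,\,x+y-w\}$. For distinct $u,v\in V$ define the \emph{cluster distance}
\begin{equation}
d_{cl}(u,v):=\min\Big\{d(u,v),\ \min_{K\in\K}\mu\big(f(u,K),f(v,K),w(K)\big)\Big\}.
\end{equation}
Further, write $v\Rightarrow t$ if there is a $K\in\K$ with $t\in K$ and $f(v,K)<w(K)$. If all positive prizes exceed $c(E)$, then the merges are those of Kruskal's algorithm on $T_p$, and $d_{cl}$ is the bottleneck Steiner distance of the SPG.

\begin{theorem}\label{thm:main}
Let $u,v\in V$ be distinct and let $t\in T_p\setminus\{v\}$.
\begin{enumerate}
\item[(a)] If $\{u,v\}\in E$ and $c(\{u,v\})>d_{cl}(u,v)$, then no optimal solution contains $\{u,v\}$. If $v\Rightarrow t$, then each optimal solution that contains $v$ contains $t$.
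\item[(b)] It holds that $d_{cl}(u,v)\le d_{tr}(u,v)$. If $p(t)>d^-_{tr}(t,v)$, then $v\Rightarrow t$.
\item[(c)] The tests in (a) can be carried out for all edges and all pairs $(v,t)$ in total time $O(nm+n^2\log n+ns^2)$. All values of $d_{cl}$ can be computed in time $O(n^3)$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are proved in Sections~\ref{sec:stable} and~\ref{sec:walks}. For (c), note that each iteration decreases $|\A|$ by one and takes $O(ns)$ time. So there are $s$ iterations and at most $2s-1$ clusters. Once $d$ has been computed by $n$ runs of Dijkstra's algorithm, each value of $d_{cl}$ takes $O(s)$ time, and the relation $\Rightarrow$ can be listed in $O(ns^2)$ time. All distances and labels are at most $c(E)$, all worths are at most $p(V)$, and no division is used.

A \emph{state} of the algorithm is the situation after the initialization or after any single advance, elimination, or merge. The update rules give the following facts by induction.
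\begin{enumerate}
\item[(F1)] The time never decreases. In each state, $w(K)\ge\tau$ and $D(K,L)\ge\tau$ for all distinct $K,L\in\A$.
\item[(F2)] Whenever a label is created or changed, its new value is at least the current time.
\item[(F3)] In a merge, $w(K),w(L)>\tau$, and hence $w(J)>\max\{w(K),w(L)\}$. In particular, the worth of each cluster exceeds the time of its creation.
\end{enumerate}

It is convenient to encode a state by a graph $H$ on the node set $V\cup\A$, in which a vertex $t$ and the cluster $\{t\}$ are different nodes. Vertices have prize $0$ and clusters $K$ have prize $w(K)$. Each cluster is adjacent to all other nodes, with costs
\[
c_H(K,L):=D(K,L),\qquad c_H(v,K):=\max\{f(v,K),\tau\}.
\]
There are no edges between vertices of $V$. By (F1), every edge of $H$ costs at least $\tau$. A merge contracts $K$ and $L$ and keeps the cheaper of any two parallel edges. An elimination deletes $Z$ and changes the cost of each remaining edge $\{A,A'\}$ to
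\begin{equation}\label{eq:short}
\min\{c_H(A,A'),\ c_H(A,Z)+c_H(Z,A')-\tau\}.
\end{equation}

\subsection{Preserving stability}\label{sec:stable}

The steps of Algorithm~\ref{alg} do not preserve optimal solutions, but they preserve a weaker property. Consider a graph with nonnegative costs $c$ and prizes $p$. Let $X_1\neq\emptyset$ and $X_2$ be disjoint node sets, and let $X:=X_1\cup X_2$. An \emph{extension} is a finite multiset $F$ of edges such that $F$ connects each node of $V(F)$ to $X$. It is \emph{linking} if it contains a path from $X_1$ to $X_2$. Set
\[
\net(F):=c(F)-p(V(F)\setminus X).
\]
For $B\in[0,\infty]$, the pair $(X_1,X_2)$ is \emph{$B$-stable} if $\net(F)\ge0$ for all extensions and $\net(F)\ge B$ for all linking extensions. A symmetric function $\sigma\ge0$ on pairs of distinct vertices is \emph{valid} if $\sigma(u,v)\ge B$ whenever $(X_1,X_2)$ is $B$-stable in $G$ with $u\in X_1$ and $v\in X_2$.

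\begin{lemma}\label{lem:opt}
Let $S$ be an optimal solution. Then $(V(S),\emptyset)$ is $\infty$-stable. If $\sigma$ is valid, then $c(e)\le\sigma(u,v)$ for each $e=\{u,v\}\in E(S)$.
\end{lemma}
\begin{proof}
Let $X=V(S)$. For an extension $F$, the graph $S+F$ is connected and $C(S+F)\le C(S)+\net(F)$. Hence $\net(F)\ge0$. Now let $X_1\ni u$ and $X_2\ni v$ be the vertex sets of the components of $S-e$. If $F$ is linking, then $(S-e)+F$ is connected, and so $\net(F)\ge c(e)$. Thus $(X_1,X_2)$ is $c(e)$-stable.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $(X_1,X_2)$ be $B$-stable in $G$. In each state with $\tau<B$, every active cluster is contained in $X_1$, in $X_2$, or in $V\setminus X$. Moreover, the sets
\[
\hX_i:=X_i\cup\{K\in\A\mid K\subseteq X_i\},\qquad i=1,2,
\]
form a $B$-stable pair in $H$.
\end{lemma}
\begin{proof}
We use induction over the states and write $\hX:=\hX_1\cup\hX_2$. To prove stability, we turn each extension $F$ in the current graph into an extension in the preceding graph that has no larger net cost and is linking if $F$ is.

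\emph{Initialization.} The clusters are singletons. Replace each edge of $F$ by a shortest path between the corresponding vertices of $G$. This gives an extension in $G$ of the same cost that collects at least the same prizes, and it is linking if $F$ is.

\emph{Advance.} Nodes and prizes are unchanged, and no cost decreases.

\emph{Merge.} The edge $\{K,L\}$ costs $\tau<\min\{w(K),w(L),B\}$. If exactly one of its ends were in $\hX$, it would be an extension of negative net cost. If it joined $\hX_1$ to $\hX_2$, it would be a linking extension of net cost less than $B$. So $J$ is contained in $X_1$, in $X_2$, or in $V\setminus X$. Replace each edge of $F$ at $J$ by an edge at $K$ or $L$ with the same other end and the same cost. If $J\in V(F)\setminus\hX$, also add $\{K,L\}$; this raises both the cost and the collected prize by $\tau$. Each path of $F$ without inner nodes in $\hX$ now corresponds to a path in the preceding graph. So we obtain an extension as required.

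\emph{Elimination.} Suppose that $q$ edges of $F$ were made cheaper by~\eqref{eq:short}. If $q=0$, take $F$ itself. Otherwise replace each of these edges by the two edges through $Z$. The resulting multiset $F_1$ has $|F|+q$ edges and costs $c_H(F)+q\tau$, where $c_H(F)$ is the cost of $F$ after the step.

If $F$ is linking, contract $\hX_1$ and $\hX_2$ to one node each. If not, contract $\hX$ to a single node. In both cases $F$ becomes a connected multigraph, say on $\nu$ nodes, and so $|F|\ge\nu-1$. Let $\varepsilon:=0$ if $Z\subseteq X$, and $\varepsilon:=1$ otherwise. Under the same contraction in the preceding graph, $F_1$ becomes a connected multigraph on $\nu+\varepsilon$ nodes. Let $F_2\subseteq F_1$ be a spanning tree of it. Then $F_2$ is an extension, and it is linking if $F$ is. Since $|F_2|\le|F|+\varepsilon$, at least $q-\varepsilon$ edges of $F_1$ are missing from $F_2$, and each of them costs at least $\tau$. So $F_2$ costs at most $c_H(F)+\varepsilon\tau$. It collects the prizes of $F$ and, in addition, $\varepsilon w(Z)=\varepsilon\tau$. Hence $\net(F_2)\le\net(F)$.
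\end{proof}

\begin{proposition}\label{prop:valid}
The function $d_{cl}$ is valid. If $(X_1,\emptyset)$ is $\infty$-stable in $G$, $v\in X_1$, and $v\Rightarrow t$, then $t\in X_1$.
\end{proposition}
\begin{proof}
Let $(X_1,X_2)$ be $B$-stable with $u\in X_1$ and $v\in X_2$. A shortest $(u,v)$-path is a linking extension, so $d(u,v)\ge B$. Suppose that $\mu_0:=\mu(f(u,K),f(v,K),w(K))<B$ for some $K\in\K$. Consider the first state in which $K$ is active and both labels have their final values. By (F2), $\tau\le\mu_0<B$ in this state, so Lemma~\ref{lem:stable} applies.

Let $x:=c_H(u,K)$ and $y:=c_H(v,K)$. Then $x,y\le\mu_0$. Also $x+y-w(K)\le\mu_0$: either $x$ and $y$ are the two labels, or one of them equals $\tau\le w(K)$. If $K\in\hX_1$, take the edge $\{K,v\}$. If $K\in\hX_2$, take $\{u,K\}$. Otherwise take both edges. In each case we get a linking extension in $H$ of net cost at most $\mu_0<B$, a contradiction.

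For the second claim, let $t\in K$ and $f(v,K)<w(K)$. In the first state in which $K$ is active and this label is final, (F2) gives $c_H(v,K)=f(v,K)$. Unless $K\subseteq X_1$, the edge $\{v,K\}$ is an extension of negative net cost, contrary to Lemma~\ref{lem:stable}.
\end{proof}

Lemma~\ref{lem:opt} and Proposition~\ref{prop:valid} prove Theorem~\ref{thm:main}(a).

\subsection{Following a walk}\label{sec:walks}

To prove Theorem~\ref{thm:main}(b), we carry a walk through the states of the algorithm. In $H$ define the \emph{reduced costs} $\bar c:=c_H-\tau$ and, for clusters, the \emph{reduced worths} $\bar w:=w-\tau$. Both are nonnegative. For a walk $Q=(A_0,\dots,A_r)$ in $H$, let $\bar c(Q)$ be the sum of the reduced costs of its $r$ edges, and set
\begin{align*}
\varphi(Q)&:=\tau+\bar c(Q)-\bar w(\{A_1,\dots,A_{r-1}\}),\\
\psi(Q)&:=\bar c(Q)-\bar w(\{A_0,\dots,A_{r-1}\}).
\end{align*}
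Each quantity is used only if the set that appears in it consists of clusters. A repeated cluster counts once.

Let $P$ be a walk in $H$ that contains two distinct clusters and has vertices of $V$ at most as its ends. Its \emph{image} under a merge is obtained by writing $J$ for $K$ and $L$. Its image under the elimination of a cluster $Z$ that is not an end of $P$ is obtained by deleting all occurrences of $Z$. In both cases, consecutive equal nodes are then collapsed into one.

\begin{lemma}\label{lem:image}
Passing from $P$ to its image does not increase the maximum of $\varphi$ over all subwalks. If $P$ starts in a cluster, the same holds for the maximum of $\psi$ over all prefixes.
\end{lemma}
\begin{proof}
Each edge of the image stems from one edge of $P$, or from two consecutive edges that meet in $Z$. By the merge rule and~\eqref{eq:short}, its reduced cost is at most the total reduced cost of these edges. Given a subwalk $Q'$ of the image, let $Q$ be the subwalk of $P$ that begins with the origin of the first edge of $Q'$ and ends with the origin of its last edge. Then $\bar c(Q')\le\bar c(Q)$. Each inner node of $Q$ other than $Z$ is an inner node of $Q'$, or is merged into one. Since $\bar w(Z)=0$ and $\bar w(J)=\bar w(K)+\bar w(L)$, it follows that $\varphi(Q')\le\varphi(Q)$. For a prefix $Q'$, let $Q$ begin at the start of $P$ instead. The same argument, applied to the nodes in all positions but the last, gives $\psi(Q')\le\psi(Q)$.
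\end{proof}

Now consider an advance of the time by $\theta\ge0$. All reduced worths fall by $\theta$. So do all reduced costs, except possibly for some edges at vertices of $V$, whose reduced cost becomes $0$. Call these edges \emph{exhausted}. If $Q$ has $r$ edges, none of them exhausted, then
\begin{equation}\label{eq:advance}
\text{the advance increases neither $\varphi(Q)$ nor $\psi(Q)$.}
\end{equation}
Indeed, $\varphi(Q)$ changes by at most $\theta-r\theta+(r-1)\theta$, and $\psi(Q)$ by at most $-r\theta+r\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{1) Distances.} Let $W$ be a $(u,v)$-walk and $\ell:=l_{tr}(W)$. Suppose that $d_{cl}(u,v)>\ell$. We show that in every state $H$ contains a walk
\[
P=(u,A_1,\dots,A_{r-1},v),\qquad r\ge2,\quad A_1,\dots,A_{r-1}\in\A,
\]
all of whose subwalks satisfy $\varphi\le\ell$. This is a contradiction, since $\A$ is empty in the last state.

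Any such $P$ has $r\ge3$. Otherwise its three subwalks would give $\mu(c_H(u,A_1),c_H(v,A_1),w(A_1))\le\ell$. The labels of a cluster never increase and $\mu$ is monotone in its first two arguments, so this would imply $d_{cl}(u,v)\le\ell$.

For the initial state, let $t_1,\dots,t_j$ be the potential terminals at the inner positions of $W$, in order. We have $j\ge1$, as otherwise $d(u,v)\le c_{tr}(W)\le\ell$. Take $P=(u,\{t_1\},\dots,\{t_j\},v)$ with consecutive equal nodes collapsed. Each edge of $P$ stems from a piece of $W$ of at least the same cost. A subwalk $Q$ of $P$ thus corresponds to a subwalk $W'$ of $W$ with the same potential terminals at its inner positions, and $\varphi(Q)\le c_{tr}(W')\le\ell$.

Since $r\ge3$, Lemma~\ref{lem:image} covers merges and eliminations. In an advance we keep $P$. The new time is at most $D(A_1,A_2)=\varphi((A_1,A_2))\le\ell$. So a subwalk all of whose edges are exhausted has $\varphi\le\ell$ afterwards. From any other subwalk remove the exhausted edges, which can only be its first and last edge. This does not decrease its new value of $\varphi$, and~\eqref{eq:advance} applies to what remains.

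\emph{2) Implications.} Let $W$ be a $(t,v)$-walk with $l^-_{tr}(W)<p(t)$, and suppose that $v\not\Rightarrow t$. We show that in every state $H$ contains a walk
\[
P=(A_0,\dots,A_{r-1},v),\qquad r\ge1,\quad A_0,\dots,A_{r-1}\in\A,\quad t\in A_0,
\]
all of whose prefixes satisfy $\psi<0$. This is again a contradiction. Any such $P$ has $r\ge2$, since otherwise $f(v,A_0)\le c_H(v,A_0)<w(A_0)$.

Initially take $P=(\{t\},\{t_1\},\dots,\{t_j\},v)$, constructed as before. Each prefix $Q$ corresponds to a prefix $W'$ of $W$ with $\psi(Q)\le c_{tr}(W')-p(t)<0$. The prefix with one edge shows that $\bar w(A_0)>0$, so $A_0$ cannot be the eliminated cluster. Hence Lemma~\ref{lem:image} covers merges and eliminations. In an advance only the last edge of $P$ can be exhausted, so~\eqref{eq:advance} applies to all proper prefixes. It also applies to $P$, unless the last edge is exhausted. In that case $\psi(P)\le\psi((A_0,\dots,A_{r-1}))<0$ after the advance.
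\end{proof}

The new tests also find reductions that both tests of~\cite{RK18} miss.

\begin{proposition}\label{prop:strict}
For each $q\ge2$ there is an instance with $2q+2$ vertices and an edge $\{u,v\}$ such that $d_{cl}(u,v)\le3$ and $c(\{u,v\})=d_{pc}(u,v)=q+3$. It contains a potential terminal $t$ with $v\Rightarrow t$ and $p(t)\le d^-_{pc}(t,v)$.
\end{proposition}
\begin{proof}
Take a path $(u,x_1,\dots,x_q,v)$ with edges of cost $3$, and add the edge $\{u,v\}$ of cost $q+3$. Attach a leaf $y_i$ to each $x_i$ by an edge of cost $1$. Let $p(x_i)=2$, $p(y_i)=3$, and $p(u)=p(v)=0$. The only prize-constrained $(u,v)$-walks are the two $(u,v)$-paths, and both have $l_{pc}=q+3$.

At time $1$, Algorithm~\ref{alg} forms the clusters $\{x_i,y_i\}$, each of worth $4$. At time $3$ it merges them into $K=T_p$, with $w(K)=q+3$ and $f(u,K)=f(v,K)=3$. Hence $d_{cl}(u,v)\le3$ and $v\Rightarrow y_1$. The only prize-constrained $(y_1,v)$-walks are the two paths, with $c_{pc}$ equal to $q+1$ and $q+5$. So $d^-_{pc}(y_1,v)\ge q+1\ge p(y_1)$.
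\end{proof}

\section{Charging each edge once}

Under $c_{pc}$ a walk returns from a detour for free, so it can describe a tree. Let $\beta(W)$ be the minimum of $s$ and the number of \emph{branching vertices} of $W$, that is, vertices of degree at least three in the graph $(V(W),E(W))$. Passing to a subwalk does not increase $\beta$. This section shows that $\beta$ governs the complexity of dominating the tests of~\cite{RK18}.

\subsection{Marking pairs}

We first use Algorithm~\ref{alg} to compete with the cost of a single walk, ignoring its subwalks. The following statement is of the same kind as those in~\cite{CGRT,DFPS}. It is proved in Appendix~\ref{app:oracle}.

\begin{lemma}\label{lem:oracle}
Let $k\in\mathbb{N}_0$ and $R\subseteq V$, and let $a,b\in R$ be distinct. In time $O(n^{k+3})$ one can compute a value $\omega_k(a,b,R)\in\mathbb{Q}\cup\{\infty\}$ with the following properties.
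\begin{enumerate}
\item[(i)] If the value is finite, then $G[R]$ contains a tree $T$ with $a,b\in V(T)$ and
\[
c(E(T))-p(V(T)\setminus\{a,b\})\le\omega_k(a,b,R).
\]
\item[(ii)] Each $(a,b)$-walk $W$ in $G[R]$ with $\beta(W)\le k$ satisfies $\omega_k(a,b,R)\le c_{pc}(W)$.
\end{enumerate}
\end{lemma}

The tree in (i) is useful if its other vertices are known to lie outside the solution. Such knowledge can be built up one pair of vertices at a time.

\begin{algo}[Marking]\label{alg:mark}~

\noindent\textbf{Input:} PCSTP $(V,E,c,p)$ and $k\in\mathbb{N}_0$

\noindent\textbf{Output:} symmetric function $d_k$
\begin{enumerate}
\item Set $\gamma:=0$. All pairs of distinct vertices are unmarked.
\item While there is an unmarked pair:
\begin{enumerate}
\item For each unmarked pair $\{a,b\}$ let
\begin{align*}
R(a,b)&:=\{a,b\}\cup\{x\in V\setminus\{a,b\}\mid \{a,x\}\text{ and }\{x,b\}\text{ are marked}\},\\
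g(a,b)&:=\min\{d_{cl}(a,b),\ \omega_k(a,b,R(a,b))\}.
\end{align*}
\item Choose an unmarked pair $\{a,b\}$ that minimizes $g$. Set $\gamma:=\max\{\gamma,g(a,b)\}$ and $d_k(a,b):=\gamma$, and mark the pair.
\end{enumerate}
\item \textbf{Return} $d_k$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:hier}
Let $k\in\mathbb{N}_0$.
\begin{enumerate}
\item[(a)] The function $d_k$ is valid. Hence no optimal solution contains an edge $\{u,v\}$ with $c(\{u,v\})>d_k(u,v)$.
\item[(b)] For distinct $u,v\in V$ it holds that $d_k(u,v)\le d_{cl}(u,v)$, and $d_k(u,v)\le l_{pc}(W)$ for each $(u,v)$-walk $W$ with $\beta(W)\le k$. In particular, $d_s\le d_{pc}$.
\item[(c)] All values of $d_k$ can be computed in time $O(n^{k+6})$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $(X_1,X_2)$ be $B$-stable with $X_2\ne\emptyset$. Let $\{a,b\}$, with $a\in X_1$ and $b\in X_2$, be the first pair between these sets that gets marked. As $\gamma$ never decreases, it suffices to show that $g(a,b)\ge B$ at that moment. Proposition~\ref{prop:valid} gives $d_{cl}(a,b)\ge B$. Let $x\in R(a,b)\setminus\{a,b\}$. Since $\{a,x\}$ is already marked, $x\notin X_2$. Since $\{x,b\}$ is already marked, $x\notin X_1$. So if $\omega_k(a,b,R(a,b))$ is finite, the tree from Lemma~\ref{lem:oracle}(i) is a linking extension whose net cost is at most this value. The value is therefore at least $B$. The second sentence follows from Lemma~\ref{lem:opt}.

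(b) Let $\ell$ be one of the two claimed bounds; note that $\ell\ge0$. It suffices to show that, as long as $\{u,v\}$ is unmarked, some unmarked pair has $g\le\ell$. For $\ell=d_{cl}(u,v)$, take $\{u,v\}$ itself. For $\ell=l_{pc}(W)$, consider the subwalks of $W$ whose ends are distinct and form an unmarked pair. Choose one with the fewest edges, say $W'$ with ends $a$ and $b$. Each $x\in V(W')\setminus\{a,b\}$ splits $W'$ into two shorter subwalks, so $\{a,x\}$ and $\{x,b\}$ are marked. Hence $W'$ lies in $G[R(a,b)]$, and Lemma~\ref{lem:oracle}(ii) gives $g(a,b)\le c_{pc}(W')\le\ell$.

(c) There are $O(n^2)$ iterations. Marking $\{a,b\}$ changes $R$ only for the $O(n)$ pairs that contain $a$ or $b$. So Lemma~\ref{lem:oracle} is invoked $O(n^3)$ times.
\end{proof}

Thus the case $k=s$ implies~\cite[Proposition~1]{RK18}, and it does not require the walks to be prize-constrained. By Proposition~\ref{prop:strict}, the ratio $d_{pc}/d_k$ can be $\Omega(n)$ for every $k$. The corresponding strengthening of~\cite[Proposition~5]{RK18} is as follows.

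\begin{proposition}\label{prop:imp}
For $t\in T_p$ and $k\in\mathbb{N}_0$ one can compute in time $O(n^{k+5})$ a set $R_t\subseteq V$ such that each optimal solution that meets $R_t$ contains $t$. The set contains each $v$ with $v\Rightarrow t$, and each $v$ for which there is a $(t,v)$-walk $W$ with $\beta(W)\le k$ and $l^-_{pc}(W)<p(t)$.
\end{proposition}
\begin{proof}
Start with $R:=\{t\}\cup\{v\mid v\Rightarrow t\}$. As long as some $x\notin R$ satisfies $\omega_k(t,x,R\cup\{x\})<p(t)$, add it to $R$. This takes $O(n^2)$ applications of Lemma~\ref{lem:oracle}. Let $R_t$ be the final set.

Let $S$ be optimal with $t\notin V(S)$. By Theorem~\ref{thm:main}(a), $S$ avoids the initial set. If $x$ were the first added vertex in $V(S)$, the tree from Lemma~\ref{lem:oracle}(i) would be an extension of $(V(S),\emptyset)$ of net cost at most $\omega_k(t,x,R\cup\{x\})-p(t)<0$. This contradicts Lemma~\ref{lem:opt}.

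Finally, suppose that a walk $W$ as in the statement leaves $R_t$. Let $x$ be its first vertex outside $R_t$. Lemma~\ref{lem:oracle}(ii), applied to the prefix that ends there, shows that $x$ could still be added.
\end{proof}

\subsection{Limiting what can be achieved}

The hardness of computing a distance does not rule out a fast test that dominates it, as Theorem~\ref{thm:main} shows. The next result, proved in Appendix~\ref{app:hard}, applies to every correct test. Here a test is \emph{correct} if it never deletes an edge that belongs to all optimal solutions.

\begin{proposition}\label{prop:hard}
Given a graph $G_0$ with $N$ vertices and $k\in\{1,\dots,N\}$, one can construct in time $O(N^2)$ a PCSTP with $2N+2$ vertices and an edge $e=\{u,v\}$ such that the following holds. If $G_0$ has a dominating set of size $k$, then there is a prize-constrained $(u,v)$-walk $W$ with $\beta(W)\le k$ and $l_{pc}(W)<c(e)$. Otherwise every optimal solution contains $e$.
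\end{proposition}

Deciding whether a dominating set of size $k$ exists is \NP-complete~\cite{GJ}. Under the exponential time hypothesis, it cannot be done in time $h(k)N^{o(k)}$ for any computable function $h$~\cite{CHKX}. So unless $\mathcal{P}=\mathcal{NP}$, no correct polynomial test deletes all edges with $c(\{u,v\})>d_{pc}(u,v)$. In particular, $d_{tr}$ cannot then be replaced by $d_{pc}$ in a result like Theorem~\ref{thm:main}. Likewise, under the exponential time hypothesis, the exponent in Theorem~\ref{thm:hier}(c) is optimal up to a constant factor.

\section{Using the new distances}

Bottleneck distances are also used to exclude vertices of high degree from optimal solutions~\cite{DV,RK18,Uchoa}. Validity is all that this requires, so $d_{cl}$ and $d_k$ can be substituted there as well. The proof is in Appendix~\ref{app:degree}.

\begin{proposition}\label{prop:degree}
Let $\sigma$ be valid, let $z\in V$, and let $\Delta$ be a set of at least two neighbors of $z$. Suppose that $\sum_{v\in\Delta}c(\{z,v\})-p(z)$ exceeds the weight of a minimum spanning tree of the complete graph on $\Delta$ with weights $\sigma$. Then there is no optimal solution in which $z$ has the neighbor set $\Delta$.
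\end{proposition}

The case of equality in the edge test can be treated by a separate run on $G-e$, provided that this graph is connected. If all optimal solutions contain $e=\{u,v\}$, then each linking extension in $G-e$ of the pair from Lemma~\ref{lem:opt} has net cost greater than $c(e)$. As net costs form a discrete set, the pair is $B$-stable in $G-e$ for some $B>c(e)$. Hence, if the cluster distance of $u$ and $v$ in $G-e$ is at most $c(e)$, some optimal solution avoids $e$.

All results of this article are worst-case guarantees. We have not implemented the tests, and we make no claim about their effect on the running time of a solver.

\begin{thebibliography}{99}
\small
\bibitem{BFJ} J.~Bang-Jensen, A.~Frank, and B.~Jackson. Preserving and increasing local edge-connectivity in mixed graphs. \emph{SIAM Journal on Discrete Mathematics}, 8, 1995.
\bibitem{CGRT} K.~Chaudhuri, B.~Godfrey, S.~Rao, and K.~Talwar. Paths, trees, and minimum latency tours. In \emph{Proceedings of FOCS}, 2003.
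\bibitem{CHKX} J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{Journal of Computer and System Sciences}, 72, 2006.
\bibitem{CHKZ} E.~Cohen, E.~Halperin, H.~Kaplan, and U.~Zwick. Reachability and distance queries via 2-hop labels. \emph{SIAM Journal on Computing}, 32, 2003.
\bibitem{DFPS} S.~Dezfuli, Z.~Friggstad, I.~Post, and C.~Swamy. Combinatorial algorithms for rooted prize-collecting walks and applications to orienteering and minimum-latency problems. arXiv:2111.07414, 2021.
\bibitem{DV} C.~W. Duin and A.~Volgenant. Reduction tests for the Steiner problem in graphs. \emph{Networks}, 19, 1989.
\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{GW} M.~X. Goemans and D.~P. Williamson. A general approximation technique for constrained forest problems. \emph{SIAM Journal on Computing}, 24, 1995.
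\bibitem{Leitner} M.~Leitner, I.~Ljubi\'c, M.~Luipersbeck, and M.~Sinnl. A dual ascent-based branch-and-bound framework for the prize-collecting Steiner tree and related problems. \emph{INFORMS Journal on Computing}, 30, 2018.
\bibitem{Ljubic} I.~Ljubi\'c, R.~Weiskircher, U.~Pferschy, G.~W. Klau, P.~Mutzel, and M.~Fischetti. An algorithmic framework for the exact solution of the prize-collecting Steiner tree problem. \emph{Mathematical Programming}, 105, 2006.
\bibitem{RK18} D.~Rehfeldt and T.~Koch. Reduction-based exact solution of prize-collecting Steiner tree problems. ZIB Report 18-55, arXiv:1811.09068, 2018.
\bibitem{RK22} D.~Rehfeldt and T.~Koch. On the exact solution of prize-collecting Steiner tree problems. \emph{INFORMS Journal on Computing}, 34, 2022. doi:10.1287/ijoc.2021.1087.
\bibitem{RK23} D.~Rehfeldt and T.~Koch. Implications, conflicts, and reductions for Steiner trees. \emph{Mathematical Programming}, 197, 2023.
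\bibitem{Uchoa} E.~Uchoa. Reduction tests for the prize-collecting Steiner problem. \emph{Operations Research Letters}, 34, 2006.
\end{thebibliography}

\appendix
\section{Further proofs}

\subsection{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

\begin{proof}
Let $G'$ be the component of $G[R]$ that contains $a$. If $b\notin V(G')$, return $\infty$. Otherwise let $M:=c(E)+p(V)+1$. For each set $Y$ with $\{a,b\}\subseteq Y\subseteq V(G')$ and $|Y|\le k+2$, obtain $p_Y$ from $p$ by adding $M$ to the prize of each vertex of $Y$. Run Algorithm~\ref{alg} on $G'$ with the prizes $p_Y$.

By (F3), a cluster that meets $Y$ has worth at least $M$. On the other hand, $\tau\le c(E)$ as long as two clusters are active. So such a cluster can be eliminated only in the last iteration, and the last active cluster $K_Y$ contains $Y$. Define
\[
\omega_Y:=|Y|M+p(a)+p(b)-w(K_Y),\qquad \omega_k(a,b,R):=\min_Y\omega_Y .
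\]
There are $O(n^k)$ sets $Y$, which gives the running time. For a tree $T$ write $\pi_Y(T):=p_Y(V(T))-c(E(T))$. If $Y\subseteq V(T)$, then
\begin{equation}\label{eq:pi}
c(E(T))-p(V(T)\setminus\{a,b\})=|Y|M+p(a)+p(b)-\pi_Y(T).
\end{equation}

(i) Fix $Y$. Let $T$ maximize $\pi_Y$ among the trees of $G'$ that contain $a$, and let $\lambda:=\pi_Y(T)>0$. We claim that $w(K_Y)\le\lambda$. Attach a new vertex $z$ of prize $0$ to $a$ by an edge of cost $\lambda$. This changes neither the clusters nor their worths. By the choice of $\lambda$, the pair $(\{z\},\emptyset)$ is $\infty$-stable in the new instance. By induction over the merges, the label of $z$ at a cluster containing $a$ is at most the maximum of $\lambda$ and the creation time of that cluster. So if $w(K_Y)>\lambda$, then (F3) gives $f(z,K_Y)<w(K_Y)$. Thus $z\Rightarrow a$, which contradicts Proposition~\ref{prop:valid}. This proves the claim.

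If $Y\subseteq V(T)$, the left-hand side of~\eqref{eq:pi} is therefore at most $\omega_Y$. Otherwise $w(K_Y)\le\lambda\le(|Y|-1)M+p(V)$. Then $\omega_Y>c(E)$, and any $(a,b)$-path in $G'$ can be taken as the tree.

(ii) Take a spanning tree of $(V(W),E(W))$ and repeatedly delete leaves outside $T_p\cup\{a,b\}$. The resulting tree $T$ satisfies $c(E(T))-p(V(T)\setminus\{a,b\})\le c_{pc}(W)$. It has at most $s+2$ leaves and hence at most $s$ vertices of degree at least three. These vertices are branching vertices of $W$, so their number is at most $\beta(W)\le k$. Let $Y$ consist of them together with $a$ and $b$. By~\eqref{eq:pi}, it suffices to show that $w(K_Y)\ge\pi_Y(T)$.

In each state of the run for $Y$ with $\A\neq\emptyset$, we maintain a tree $\Gamma$ whose nodes are colored by active clusters, such that
\begin{itemize}
\item adjacent nodes have different colors;
\item some node has a color that meets $Y$, and so does each node of degree at least three.
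\end{itemize}
An edge of $\Gamma$ inherits the reduced cost between the colors of its ends. Let $\mathcal{C}$ be the set of colors in use and
\[
\chi:=\tau+\bar w(\mathcal{C})-\bar c(E(\Gamma)).
\]
Initially obtain $\Gamma$ from $T$ by suppressing the vertices with $p_Y=0$, all of which have degree two. Color each remaining vertex $t$ by $\{t\}$. Then $\chi\ge\pi_Y(T)$. We show that $\chi$ never decreases.

An advance by $\theta$ changes $\chi$ by $\theta(1-|\mathcal{C}|+|E(\Gamma)|)\ge0$. In a merge, recolor $K$ and $L$ by $J$. In an elimination other than the last, $Z$ does not meet $Y$. So the nodes of color $Z$ are pairwise nonadjacent and have degree one or two. Delete those of degree one and suppress those of degree two. After either kind of step, contract all edges whose ends have equal colors. Contracting an edge between two nodes of degree at most two gives a node of degree at most two, so both conditions on $\Gamma$ persist. As in Lemma~\ref{lem:image}, $\bar w(\mathcal{C})$ does not decrease and $\bar c(E(\Gamma))$ does not increase.

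When $K_Y$ is the only active cluster, $\Gamma$ is a single node and $\chi=w(K_Y)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

\begin{proof}
Let $V(G_0)=\{1,\dots,N\}$. Take vertices $x_1,\dots,x_N$ of prize $0$, vertices $t_1,\dots,t_N$ of prize $2$, and vertices $u,v$ of prize $6N$. Add the following edges:
\begin{itemize}
\item $\{x_i,x_j\}$ of cost $1$ for all $i\ne j$;
\item $\{x_i,t_j\}$ of cost $1$ whenever $i=j$ or $\{i,j\}\in E(G_0)$;
\item $\{u,x_i\}$ and $\{v,x_i\}$ of cost $2N$ for all $i$;
\item $e=\{u,v\}$ of cost $3N+k-\frac12$.
\end{itemize}

Suppose that $\{i_1,\dots,i_k\}$ is a dominating set. Assign each $t_j$ to a neighbor among $x_{i_1},\dots,x_{i_k}$. Let $W$ follow the path $(u,x_{i_1},\dots,x_{i_k},v)$, and at each inner vertex go to each assigned $t_j$ and back. This walk is prize-constrained, and $\beta(W)\le k$. Its edge set consists of two edges of cost $2N$ and $N+k-1$ edges of cost $1$. Since it collects the prize $2N$, we get $c_{pc}(W)=3N+k-1$. Each proper subwalk misses an edge of cost $2N$, so its cost is at most $3N+k-1$ as well. Hence $l_{pc}(W)<c(e)$.

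Now suppose that all dominating sets have more than $k$ vertices. The tree that consists of $e$ has value $5N+k-\frac12$. Let $S$ be a tree without $e$. If $S$ misses $u$ or $v$, then $C(S)\ge6N\ge5N+k$. Otherwise $S-u-v$ has $j\ge1$ components, and $S$ has exactly $j+1$ edges of cost $2N$. Consider one component. It contains $q\ge1$ of the vertices $x_i$ and, say, $r$ of the vertices $t_i$. Each of the latter is adjacent to one of the former. So $G_0$ has a dominating set of size at most $q+N-r$, which implies $q+N-r\ge k+1$. The prize of the component minus its cost is therefore
\[
2r-(q+r-1)=r-q+1\le N-k .
\]
It follows that $C(S)\ge2N+2N(j+1)-j(N-k)\ge5N+k$. In both cases $S$ is not optimal.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:degree}}\label{app:degree}

\begin{proof}
Call a subgraph of $G$ \emph{admissible} if it contains $\Delta$ and each of its components meets $\Delta$. Let $S'$ be admissible, and let $u,v\in\Delta$ lie in different components. We claim that there is an admissible subgraph with fewer components and value at most $C(S')+\sigma(u,v)$.

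Choose an admissible $S''\supseteq S'$ that minimizes $C$. If it has fewer components than $S'$, the claim holds. Otherwise $u$ and $v$ are still in different components. Let $X_1$ be the vertex set of the component of $u$, and let $X_2:=V(S'')\setminus X_1$. By the choice of $S''$, all extensions have nonnegative net cost. Let $F$ be a linking extension of minimum net cost $B$. Then $(X_1,X_2)$ is $B$-stable, so $B\le\sigma(u,v)$. Thus $S''+F$ proves the claim.

Now let $S$ be a tree in which $z$ has the neighbor set $\Delta$. The graph $S-z$ is admissible and has value $C(S)-\sum_{v\in\Delta}c(\{z,v\})+p(z)$. Let $\sigma_1\le\dots\le\sigma_{|\Delta|-1}$ be the edge weights of the minimum spanning tree. If an admissible subgraph has $j\ge2$ components, then one of the first $|\Delta|-j+1$ edges of this tree joins two of them. By the claim, the number of components can be decreased at a cost of at most $\sigma_{|\Delta|-j+1}$. Starting from $S-z$ and repeating this step, we use each index at most once. We end with a connected subgraph of value less than $C(S)$, so $S$ is not optimal.
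\end{proof}

\end{document}
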